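# Escaping Efficiency of Distributed Adversarial Training Beyond Vanishing Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Yuan and Sayed showed that the excess risk built up near a local minimum increases from centralized to diffusion to consensus adversarial training. Their theorem requires a perturbation radius $\epsilon=O(\mu^2)$, where $\mu$ is the step size, a batch size of order at least $1/\mu$, unique worst-case perturbations, and nearly equal local Hessians. We show that at a smooth minimizer, with an exact attack, this ordering holds for every fixed radius and every batch size above a constant, under a condition on the Hessians that is optimal. Without uniqueness or differentiability, both decentralized methods still exceed the centralized one up to a radius of order $\mu$ for arbitrary attacks and, up to a logarithm, of order $\sqrt\mu$ for exact attacks. Neither exponent can be improved. At a nondegenerate nonsmooth minimizer the decentralized excess risk can have order $\mu\epsilon$ rather than $\mu^2$, and we characterize this term for small fixed $\epsilon$.

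## I. Introduction

Adversarial training fits a model to worst-case perturbations of its inputs [1], [2]. When the data are spread over a network, it can be run on one shared model, or on local models coupled by the *consensus* or *diffusion* rule [3]–[5]. Disagreement among local models has been linked to flatter solutions [6], [7]. One measure of this effect is the escaping efficiency $\mathrm{ER}_n$, the expected excess risk $n$ iterations after starting near a local minimizer [8], [9].

The closest work is that of Cao, Yuan and Sayed [10], which extends [9] to adversarial training. For $n=O(1/\mu)$, their main theorem gives formulas for $\mathrm{ER}_n$ and the ordering
$$\mathrm{ER}_{n,cen}\le \mathrm{ER}_{n,dif}\le \mathrm{ER}_{n,con}.\tag{1}$$
It assumes $\epsilon=O(\mu^2)$ (their Appendix F notes that the exponent $8/7$ suffices), a batch size $B$ with $1/B=O(\mu)$, unique worst-case perturbations, and nearly equal local Hessians. They leave nonunique perturbations open, and observe experimentally that strong attacks can change the comparison.

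Later, Versini, Mangold and Dieuleveut [11] obtained first-order expansions of the stationary bias and variance of diffusion for smooth strongly convex risks. For nonsmooth risks there are convergence guarantees [5], [12], [13], but upper bounds alone cannot rank the algorithms. Two questions remain:

- *For which radii and batch sizes does (1) hold?*
- *What replaces the Hessian formula when the worst-case perturbation is not unique?*

Our contributions are as follows.

(1) We replace the linear short-term model of [10] by a nonlinear one that needs no uniqueness, differentiability or similarity of the agents. Under quadratic growth, the centralized method has the smallest $\mathrm{ER}_n$ for $\epsilon\lesssim\mu$ with any attack, and for $\epsilon\lesssim\sqrt{\mu/\log(1/\mu)}$ with an exact attack (Theorem 1 and Corollary 1).

(2) We treat radii and batch sizes that do not depend on $\mu$. At a smooth minimizer we expand the difference between the methods and prove (1) under an explicit Hessian condition (Theorem 2). At a nonsmooth minimizer we obtain a first-order law in terms of directional derivatives (Theorem 3).

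(3) We show that both exponents and the Hessian condition are optimal (Theorem 4). In particular, the theorem of [10] becomes false when $\epsilon$ is a large constant multiple of $\mu$.

## II. Preliminaries

### A. Problem statement

A network of $K$ agents minimizes over $w\in\mathbb R^M$ the risk
$$J=\frac1K\sum_kJ_k,\qquad J_k=\frac1{N_k}\sum_{i=1}^{N_k}f_{k,i},\qquad f_{k,i}(w)=\max_{\|\delta\|_p\le\epsilon}Q_k(w;x_{k,i}+\delta,y_{k,i}).$$
Unmarked norms are Euclidean. We put $\bar\epsilon=\max\{\|\delta\|:\|\delta\|_p\le\epsilon\}$, a fixed multiple of $\epsilon$.

**Assumption 1 (Smooth loss).** Each $Q_k$ is continuous in $(w,x)$, and $\nabla_wQ_k$ is $L$-Lipschitz in $w$ and in $x$.

Then $f_{k,i}+\frac L2\|\cdot\|^2$ is convex. By Danskin's theorem [14, Thm. 10.31], the subdifferential $\partial f_{k,i}(w)$ is the convex hull of the gradients $\nabla_wQ_k$ at the maximizing perturbations. Subdifferentials add, and
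$$J_k(v)\ge J_k(w)+p^{\sf T}(v-w)-\tfrac L2\|v-w\|^2\quad\text{for }p\in\partial J_k(w).\tag{2}$$

Let $w^\star$ minimize $J$ on the open ball $\mathcal B$ of radius $R$ around it. We translate so that $w^\star=0$ and $J(0)=0$. Since $0\in\partial J(0)$, we can fix $d_k\in\partial J_k(0)$ with $\sum_kd_k=0$. Define
$$F_k(w)=J_k(w)-J_k(0)-d_k^{\sf T}w,\qquad \sigma_k(v)=\max_{p\in\partial J_k(0)}(p-d_k)^{\sf T}v.$$
The function $\sigma_k$ is nonnegative and sublinear, and it is the directional derivative of $F_k$ at $0$. We have $J=\frac1K\sum_kF_k$, and we put $\sigma=\frac1K\sum_k\sigma_k$.

For a stack $U=(u_1,\dots,u_K)$, write $\bar U=\frac1K\sum_ku_k$, $U^\perp=(u_k-\bar U)_k$ and $|U|^2=\frac1K\sum_k\|u_k\|^2$. Matrices of size $K\times K$ act on stacks blockwise. The $L^q$ norm of a random vector or stack is denoted by $[\,\cdot\,]_q$.

### B. Distributed adversarial training algorithms

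Let $\xi$ consist of a uniformly drawn sample index $i$ and any internal randomness of the attack. An *attack* is a measurable map $\hat\delta_k(w;\xi)$ into the perturbation ball. It is *exact* if it always returns a maximizer, with arbitrary tie-breaking. Put
$$g_k(w;\xi)=\nabla_wQ_k(w;x_{k,i}+\delta,y_{k,i})\big|_{\delta=\hat\delta_k(w;\xi)},\qquad G_k(w)=\mathbb E\,g_k(w;\xi).$$
At each iteration, agent $k$ averages $g_k(w_{k,n};\xi)$ over $B$ fresh independent draws. We write this average as $G_k(w_{k,n})+s_{k,n+1}$.

**Assumption 2 (Connected network).** The combination matrix $A$ is symmetric, nonnegative and doubly stochastic, and $\lambda=\|A-\frac1K\mathbf 1\mathbf 1^{\sf T}\|<1$.

With $W_n=(w_{k,n})_k$ and $G(W_n)=(G_k(w_{k,n}))_k$, the three algorithms read
$$W_{n+1}=AW_n-\mu A_2\big(G(W_n)+s_{n+1}\big).\tag{3}$$
Consensus has $A_2=I$ and diffusion has $A_2=A$. For the centralized method, both $A$ and $A_2$ are replaced by $\frac1K\mathbf 1\mathbf 1^{\sf T}$. The start $W_0$ is deterministic with $|W_0|\le\iota\le1$, and the centralized method starts at $\bar W_0$. Our index $n$ corresponds to $n+1$ in [10]. The history up to time $n$ is $\mathcal F_n$.

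## III. Escaping efficiency of multi-agent adversarial training

**Definition 1 (Escaping efficiency [9], [10]).** $\mathrm{ER}_n=\frac1K\sum_k\mathbb EJ(w_{k,n})-J(w^\star)$.

Throughout, $n\le T/\mu$ for an arbitrary fixed $T$.

### A. Training dynamics

The stack $d=(d_k)_k$ pushes the agents apart along the deterministic profile
$$u=-(I-A)^{-1}A_2d,\qquad u_n=(I-A^n)u,$$
where the inverse is taken on stacks of mean zero. Diagonalizing $A$ gives
$$u^{cen}=0,\qquad u_n^{dif}=Au_n^{con},\qquad |u_n-u|\le\lambda^n|u|,\qquad |u_n|\ge\tfrac{1-\lambda}2|A_2d|\ \ (n\ge1).\tag{4}$$
Write $w_{k,n}=c_n+\mu u_{k,n}+r_{k,n}$ with $c_n=\bar W_n$, and put $a_n=G(W_n)-d$. Then (3) becomes
$$c_{n+1}=c_n-\mu(\bar a_n+\bar s_{n+1}),\qquad r_{n+1}=Ar_n-\mu A_2(a_n+s_{n+1})^\perp.\tag{5}$$

Our short-term model drops $r_n$ but does not linearize the risks:
$$z_0=0,\qquad z_{n+1}=z_n-\mu(\bar p_n+\bar s^\star_{n+1}),\qquad p_{k,n}\in\partial J_k(z_n+\mu u_{k,n}).\tag{6}$$
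Any measurable choice of subgradients is allowed, and $s^\star_{n+1}$ is the noise that the same draws produce at $w^\star$. As $u_n\to u$, this becomes a single-agent subgradient method for the shifted risk
$$\Phi(z)=\frac1K\sum_kF_k(z+\mu u_k).$$

### B. Assumptions and lemmas

The radius affects the dynamics through jumps of the gradient and through the inaccuracy of the attack. We measure these separately, by $\kappa$ and $\eta$.

**Definition 2 (Attack parameters).** A triple $(\ell,\kappa,\eta)$ with $\ell\ge L$ is *admissible* if, for all $k,\xi,v,w$,
$$\|g_k(w;\xi)-g_k(0;\xi)\|\le\ell\|w\|+\kappa,\tag{7}$$
$$\|p-d_k\|\le\ell\|w\|+\kappa\quad\text{for }p\in\partial J_k(w)\cup\{G_k(w)\},\tag{8}$$
$$J_k(v)\ge J_k(w)+G_k(w)^{\sf T}(v-w)-\tfrac\ell2\|v-w\|^2-\eta.\tag{9}$$

Let $b$ be the supremum of $\mathrm{dist}(g_k(w;\xi),\partial f_{k,i}(w))$. It vanishes for an exact attack.

**Lemma 1 (Admissible parameters).** Every attack has $b\le2L\bar\epsilon$, and $(2L,\,2L\bar\epsilon,\,b^2/(2L))$ is admissible. If each $f_{k,i}$ has a $\beta$-Lipschitz gradient on $\mathcal B$, then $(\ell,\,2b,\,b^2/(2L))$ is admissible with $\ell=\max\{2L,\beta,L+2L\bar\epsilon/R\}$.

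*Proof.* See Appendix A. ∎

Fix an admissible triple. From (2), and by integrating (8) along a segment,
$$F_k(w)\ge\sigma_k(w)-\tfrac\ell2\|w\|^2,\qquad |F_k(w)-F_k(v)|\le(\kappa+\ell\|w\|+\ell\|w-v\|)\|w-v\|.\tag{10}$$
Also, each $\sigma_k$ is $\kappa$-Lipschitz. Our errors are expressed through
$$\omega=\mu+\sqrt{\mu/B}+\kappa+\sqrt\eta+\iota,\qquad \varrho=\iota+\mu\omega+\mu/\sqrt B,$$
$$\Delta=\eta+\omega\varrho,\qquad\Delta_B=\Delta+\mu/B.$$

Let $D$ bound $\bar\epsilon$, $\kappa$, $\eta$ and all $\|g_k(0;\xi)\|$. Constants $C$, constants in $O(\cdot)$, and the upper bound imposed on $\mu$ depend only on $K,\lambda,L,\ell,D,T$, and on $R,\beta,\nu$ where these are used. They do not otherwise depend on $\epsilon$ or $B$. When $\iota=0$,
$$\Delta_B\le C(\eta+\mu\kappa^2+\mu^3+\mu/B).\tag{11}$$
Thus $\kappa^2$ enters multiplied by $\mu$, which is what permits larger radii.

**Lemma 2 (Moment bounds).** Surely, $|W_n|\le C$, $|W_n^\perp|\le\iota+C\mu$ and $\|c_{n+1}-c_n\|\le C\mu$. Moreover,
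$$[W_n]_{16}^2\le C(\Delta_B+\mu\omega)\le C\omega^2,\quad [a_n]_{16}\le C\omega,\quad[s_{n+1}]_{16}\le C/\sqrt B,\quad[r_n]_{16}\le C\varrho.$$
For the centralized method, the term $\mu\omega$ can be omitted.

*Proof.* See Appendix B. ∎

**Lemma 3 (Approximation error).** $\mathbb E\|c_n-z_n\|^2\le C\Delta$.

*Proof.* See Appendix C. ∎

**Lemma 4 (Descent on the shifted risk).** Let $i\le n$, let $z$ be bounded and $\mathcal F_i$-measurable, and put $E_j=\Delta_B+\mu\omega|u|\lambda^j$. Then
$$\mathbb E\|c_{n+1}-z\|^2\le(1+\ell\mu)\mathbb E\|c_n-z\|^2-2\mu\,\mathbb E[\Phi(c_n)-\Phi(z)]+C\mu E_n,\tag{12}$$
$$\mathbb E\Phi(c_n)\le\mathbb E\Phi(z)+\frac{C\,\mathbb E\|c_i-z\|^2}{\mu(n-i+1)}+CE_i\log(n-i+2).\tag{13}$$

*Proof.* See Appendix D. ∎

The next two assumptions are alternatives, and each is used only where it is named.

**Assumption 3 (Smooth minimizer).** On $\mathcal B$, each $f_{k,i}$ has a $\beta$-Lipschitz gradient and each $J_k$ has a $\beta$-Lipschitz Hessian. The matrices $H_k=\nabla^2J_k(0)$ have mean $\bar H\succeq\nu I$, with $\nu>0$.

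This makes explicit the regularity used in the Taylor expansion of [10, App. F]. The condition on $f_{k,i}$ follows from that on $J_k$, with a larger $\beta$. Indeed, $f_{k,i}$ is weakly convex, and it is also weakly concave because it equals $N_kJ_k$ minus weakly convex functions.

**Assumption 4 (Nondegenerate kink).** The orthogonal projector $\Pi$ onto the span of $\partial J(0)$ is nonzero, $\sigma(v)\ge\gamma\|\Pi v\|$ for some $\gamma>0$ and all $v$, and $J(w)\le\sigma(w)+\ell\|w\|^2$ near $0$.

The bound on $\sigma$ says that $0$ is in the relative interior of $\partial J(0)$. The last condition holds whenever the inner maxima are attained on a fixed finite set, for example for $\ell_\infty$ attacks on a loss convex in $x$.

### C. Escaping efficiency of the algorithms

**Theorem 1 (Arbitrary minimizers).** Under Assumptions 1 and 2, for every attack, radius and batch size,
$$\Big|\mathrm{ER}_n-\frac1K\sum_k\mathbb EJ(z_n+\mu u_{k,n})\Big|\le C\omega\sqrt\Delta.\tag{14}$$
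If $J(w)\ge\frac\nu2\|w\|^2$ on $\mathcal B$ for some $\nu\ge0$, then
$$\mathrm{ER}_n\ge\tfrac\nu2\mu^2|u_n|^2-C\Delta_B.\tag{15}$$
For the centralized method,
$$\mathrm{ER}_{n,cen}\le C\min\{\Delta_B+\kappa^2,\ \Delta_B\log(n+2)\},\qquad \frac1{n+1}\sum_{j=0}^n\mathrm{ER}_{j,cen}\le C\Delta_B.\tag{16}$$

*Proof.* See Appendix E. ∎

For an exact attack with $\iota=0$, $1/B=O(\mu)$ and $\epsilon=o(\sqrt\mu)$, the error in (14) is $o(\mu^2+\mu\epsilon)$.

**Corollary 1 (Admissible radii).** Suppose that $J(w)\ge\frac\nu2\|w\|^2$ on $\mathcal B$ with $\nu>0$, that $Ad\ne0$, and that $\iota=0$. There is $c>0$, depending also on $|Ad|$, such that for $\mu\le c$ and all $1\le n\le T/\mu$,
$$\mathrm{ER}_{n,cen}<\min\{\mathrm{ER}_{n,dif},\mathrm{ER}_{n,con}\}$$
in each of the following cases:

1. The attack is arbitrary and $\bar\epsilon+1/B\le c\mu$.
2. The attack is exact and $\bar\epsilon^2+1/B\le c\mu/\log(1/\mu)$.

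For the averages over iterations $0,\dots,n$, the logarithm is not needed.

*Proof.* By (4), the main term in (15) is at least $\frac\nu8(1-\lambda)^2|Ad|^2\mu^2$ for both decentralized methods. By Lemma 1 and (11), the error in (15) and the relevant bound in (16) are an arbitrarily small multiple of $\mu^2$ when $c$ is small. ∎

At a smooth minimizer, neither $\epsilon$ nor $B$ has to scale with $\mu$. Put $\bar R_s=B\,\mathbb E[\bar s_1^\star\bar s_1^{\star\sf T}]$ and
$$e(n)=\tfrac14\mathrm{Tr}\big((I-(I-\mu\bar H)^{2n})\bar R_s\big),\qquad f(n)=\frac1{2K}\sum_k\|u_{k,n}\|^2_{\bar H},$$
$$m_n=-(I-(I-\mu\bar H)^n)\bar H^{-1}\frac1K\sum_kH_ku_{k,n},\qquad h(n)=\tfrac12\|m_n\|_{\bar H}^2.$$
We measure the Hessian disagreement by
$$\rho^2=\Big\|\frac1K\sum_k\big(\bar H^{-1/2}H_k\bar H^{-1/2}-I\big)^2\Big\|.$$

**Theorem 2 (Smooth minimizers, any radius).** Let Assumptions 1–3 hold, and put
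$$\mathcal R=\mu^3+\mu^2/B+(\mu+\sqrt{\mu/B}+b+\iota)(b+\iota).$$
For every radius and every $B\ge1$,
$$\mathrm{ER}_{n,cen}=\frac\mu Be(n)+O\big(\mathcal R+(\mu/B)^{3/2}\big),\tag{17}$$
and, for consensus and diffusion,
$$\mathrm{ER}_n-\mathrm{ER}_{n,cen}=\mu^2\big(f(n)+h(n)\big)+O(\mathcal R),\qquad 0\le h(n)\le\rho^2f(n).\tag{18}$$
Suppose that $Ad\ne0$ and
$$\lambda^2(1+\rho^2)<1.\tag{19}$$
Then there is $c>0$, depending also on $|Ad|$ and the margin in (19), such that $\mathcal R\le c\mu^2$ implies (1) with strict inequalities for all $1\le n\le T/\mu$. The first inequality in (1) does not need (19).

*Proof.* See Appendix F. ∎

For an exact attack started at $w^\star$, the condition $\mathcal R\le c\mu^2$ is just $\mu+1/B\le c$.

Theorem 2 also holds for an independent random start with $\mathbb E|W_0|^2\le\iota^2$. To see this, condition on $W_0$. The remainder is quadratic in $\iota$, and when $|W_0|>1$ every term is $O(|W_0|^2)$ by the first estimate of Appendix B.

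In the regime of [10] the remainders are therefore $o(\mu^2)$, and $e(n)$ and $f(n)$ are the terms found there. The term $h(n)$ comes from a drift of the centroid. It can have the same order as $f(n)$, so the formulas of [10] describe the limit $\rho\to0$.

At a nonsmooth minimizer, the directional derivatives take the place of the Hessians. Define
$$\phi(\zeta)=\frac1K\sum_k\sigma_k(\zeta+u_k),\qquad\psi(\zeta)=\frac1K\sum_k\sigma(\zeta+u_k),$$
$$\Gamma=\inf\psi,\qquad\Lambda=\frac1{K^2}\sum_{k,l}\sigma_l(u_k-u_l).$$

**Theorem 3 (Nonsmooth minimizers, fixed radius).** Fix $B$ and a problem satisfying Assumptions 1 and 2, including its radius. Let the attack be exact, take $\iota=\eta=0$ and $\kappa=2L\bar\epsilon$, and put $\theta=\kappa^2+1/B$. There are $\mu_1>0$ and $n_1$, depending on the problem and on $B$, such that the following hold for $\mu\le\mu_1$ and $n_1\le n\le T/\mu$.

(a) $\mathrm{ER}_n\ge\mu(\Gamma-C\theta)$, and $0=\Gamma_{cen}\le\Gamma_{dif}\le\Gamma_{con}$.

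For the remaining parts, let Assumption 4 hold and put $\theta'=\theta\log(2+1/\gamma)$.

(b) The rescaled centroid nearly minimizes $\phi$, and it determines $\mathrm{ER}_n$ through $\psi$:
$$\mathbb E\phi(c_n/\mu)\le\min\phi+C\theta',\qquad|\mathrm{ER}_n-\mu\,\mathbb E\psi(c_n/\mu)|\le C\mu\theta.$$
In particular, $|\mathrm{ER}_{n,cen}|\le C\mu\theta'$.

(c) *Shared kinks.* If $(1-\rho_1)\sigma\le\sigma_k\le(1+\rho_1)\sigma$ for all $k$, with $0\le\rho_1<1$, then
$$\Gamma-C\theta\le\frac{\mathrm{ER}_n}\mu\le\frac{(1+\rho_1)\Gamma+C\theta'}{1-\rho_1}.$$

(d) *Private kinks.* If the subspaces $\mathrm{span}(\partial J_k(0)-d_k)$ are linearly independent, and $\sigma_k(-v)\le\alpha\sigma_k(v)$ for all $k,v$ and some $\alpha\ge1$, then
$$|\mathrm{ER}_n-\mu\Lambda|\le C\alpha\mu\theta'.$$

*Proof.* See Appendix G. ∎

For example, take $Q_k=\frac12\|w\|^2+w^{\sf T}x$ with $\ell_2$ attacks, and local feature means $d_k$ that sum to zero. Then $\sigma_k=\epsilon\|\cdot\|$, and (c) gives
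$$\mathrm{ER}_n=\mu\epsilon\min_\zeta\frac1K\sum_k\|\zeta+u_k\|+O\big(\mu(\epsilon^2+1/B)\log(2+1/\epsilon)\big).$$

Private kinks can make diffusion faster than consensus. Take a scalar model on a ring with weights $1/3$, with $\sigma_1=\epsilon|\cdot|$ and all other $\sigma_k=0$. Choose $d$ so that $u^{con}$ is the centered indicator of agent 2. Then $\Lambda_{dif}/\Lambda_{con}=(K-3)/3$.

### D. Discussion

The recursion (3), its splitting into centroid and disagreement, and the use of a short-term model come from [4], [9], [10]. Bounds like (7) appear in [5], [15], and (9) is a weakly convex version of the inexact oracle of [16]. The view that disagreement smooths the risk is due to [6]. For diffusion, the limit of $\mu(u_n+m_n)$ as $n\to\infty$ is the bias in [11, Prop. 3.6]. What (18) adds is a finite-time comparison at order $\mu^2$, valid even when both excess risks have the larger order $\mu/B$.

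The passage from (12) to (13) adapts the suffix argument of Shamir and Zhang [17]. Appendix G uses the splitting into smooth and nonsmooth directions of [18], an aiming inequality in the spirit of [19], and Hajek's drift argument [20].

Three limitations remain. As in [10], the horizon is $T/\mu$, and $\mathrm{ER}_n$ is a proxy for escape rather than an exit time. Theorem 3 is informative only when $\epsilon$ and $1/B$ are small enough, although neither has to shrink with $\mu$. Finally, we do not know whether the logarithm in Corollary 1 can be removed at every iteration. General last-iterate bounds for stochastic subgradient methods do require an unbounded extra factor [21].

## IV. Sharpness results

The following examples have one sample $x=0$ per agent, so they apply to every batch size. All agents start at $w^\star$, and the constants in the assumptions are uniform as $\mu\to0$.

**Theorem 4 (Reversal of the ordering).** The following hold for all sufficiently small $\mu$.

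(a) For each $\rho\in(0,1)$ there is a problem with $\epsilon=10\mu/\rho$, unique maximizers and quadratic local risks, for which $\mathrm{ER}_{n,con}<\mathrm{ER}_{n,dif}<\mathrm{ER}_{n,cen}$ at $n=\lfloor3/\mu\rfloor$. The attack is projected gradient ascent started at the clean sample.

(b) There is a strongly convex problem with $\epsilon=\sqrt{10\mu}$, $|Ad|\ge\frac12$ and an exact attack, for which the centralized method has the largest excess risk. This holds at $n=\lfloor3/\mu\rfloor$ and on average up to that time.

(c) For all $\lambda\in(0,1)$ and $\rho$ with $\lambda^2(1+\rho^2)>1$, there are a quadratic problem with these parameters, an exact attack and a $T$ such that $\mathrm{ER}_{n,dif}>\mathrm{ER}_{n,con}$ at $n=\lfloor T/\mu\rfloor$.

*Proof.* In (a) and (b), take $K=2$ and $A=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}$. Write the two models as $c\pm y$, with upper signs referring to agent 1. Let $U=0,1,2$ for the centralized, diffusion and consensus methods, respectively. Then (3) reads
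$$c_{n+1}=c_n-\tfrac\mu2(G_1+G_2),\qquad y_{n+1}=\tfrac12y_n-\tfrac{\mu U}4(G_1-G_2).$$

(a) Choose smooth compactly supported functions as follows:

- $\varphi(t)=-t$ on $[-2,2]$, and $|\varphi|\le3$.
- $0\le\chi_0\le1$ is supported in $(-\frac12,\frac12)$ and equals 1 near 0.
- $\chi_1\ge0$ is supported in $(\frac12,\frac32)$ and attains its maximum, 4, only at 1.

Put
$$Q_{1,2}(w;x)=\tfrac12(1\pm\rho)w^2\mp w+\epsilon^2\big[\chi_0(x/\epsilon)\varphi(w/\epsilon)+\chi_1(x/\epsilon)\big].$$
All second derivatives are bounded uniformly in $\epsilon$. The unique maximizer is $\delta=\epsilon$, so $J(w)=w^2/2$ up to a constant. The $x$-gradient vanishes near $x=0$, so the attack returns $0$.

Hence $G_{1,2}(w)=(1\pm\rho)w\mp1-\epsilon$ for $|w|\le2\epsilon$, and
$$c_{n+1}=(1-\mu)c_n+\mu(\epsilon-\rho y_n),\qquad y_{n+1}=\tfrac12y_n+\tfrac{\mu U}2(1-y_n-\rho c_n).$$
By induction, $0\le c_n\le\epsilon$ and $0\le y_n\le2\mu$, so these equations remain valid. They give $y_n=\mu U(1-2^{-n})+O(\mu^2)$ and, at $n=\lfloor3/\mu\rfloor$,
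$$2\,\mathrm{ER}_n/\mu^2\to(1-e^{-3})^2(10/\rho-\rho U)^2+U^2.$$
On $[0,2]$, the derivative in $U$ is at most $4-16(1-e^{-3})^2<0$.

(b) Let $w\in\mathbb R^2$, let $x$ be scalar, and put
$$Q_{1,2}(w;x)=\tfrac12\|w\|^2\mp(w^{(1)}+1.1\,\epsilon w^{(2)})+xw^{(2)}.$$
Then $J=\frac12\|w\|^2+\epsilon|w^{(2)}|$. The attack returns $\epsilon\,\mathrm{sign}(w^{(2)})$ when $w^{(2)}\neq0$. When $w^{(2)}=0$, every perturbation is optimal and it returns $\epsilon/20$. The first coordinate contributes $(U^2/2+o(1))\mu^2$ to $\mathrm{ER}_n$. We measure the second coordinate in units of $\mu\epsilon$, so that $c_1=-1/20$ and $y_1=0.55U$.

The centralized iterates alternate in sign, with $|c_{n+1}|=1-(1-\mu)|c_n|$ for $n\ge1$. Thus $|c_n|\ge\frac12(1-e^{-3})-o(1)$ at $n=\lfloor3/\mu\rfloor$, and the time average of $|c_n|$ tends to $\frac12$. Since $\mu\epsilon^2=10\mu^2$, the excess risk is at least $4.7\mu^2$ in both senses.

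For the decentralized methods, the two signs cancel as long as $y_n>|c_n|$. In that case
$$c_{n+1}=(1-\mu)c_n,\qquad y_{n+1}=\tfrac12(1-\mu U)y_n+U/20.$$
So $y_n$ decreases geometrically to $U/(10+10\mu U)>1/20$, and the cancellation persists. Therefore $\mathrm{ER}_n/\mu^2\to U^2/2+U\le4$, also on average.

(c) Take $K=4$ and $A=A_+\otimes A_-$, where $A_\pm$ is the symmetric stochastic $2\times2$ matrix with second eigenvalue $\pm\lambda$. The stacks $v=\sqrt2(1,0,0,-1)$ and $v'=\sqrt2(0,1,-1,0)$ are orthonormal for $|\cdot|$, and $Av=\lambda v'$.

Let $Q_k=\frac12(1+\rho v'_k)w^2+d_kw+x$ with $d=-(I-A)v$. Then $u^{con}=v$ and $u^{dif}=\lambda v'$. The quantity $2(f+h)$ tends to $1$ for consensus and to $\lambda^2(1+\rho^2(1-e^{-T})^2)$ for diffusion. Take $T$ large and apply (18). ∎

## V. Conclusion

At a smooth minimizer with an exact attack, the radius places no limit on the ordering (1). The ordering can fail through inaccurate attacks, at radius of order $\mu$, or through oscillation across kinks, at radius of order $\sqrt\mu$. When the disagreement crosses a kink, the decentralized excess risk grows to order $\mu\epsilon$. Whether actual exit times obey a similar comparison remains open.

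## References

[1] I. Goodfellow, J. Shlens, C. Szegedy, "Explaining and harnessing adversarial examples," *ICLR*, 2015.

[2] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu, "Towards deep learning models resistant to adversarial attacks," *ICLR*, 2018.

[3] A. Nedić, A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, 54(1), 2009.

[4] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, 7(4–5), 2014.

[5] Y. Cao, E. Rizk, S. Vlaski, A. H. Sayed, "Decentralized adversarial training over graphs," *IEEE Trans. Inf. Theory*, 71(7), 2025.

[6] T. Zhu, F. He, K. Chen, M. Song, D. Tao, "Decentralized SGD and average-direction SAM are asymptotically equivalent," *ICML*, 2023.

[7] Z. Wang, M. Johansson, "Decentralized SGD with controlled disagreement finds flatter minima," arXiv:2602.02899.

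[8] Z. Zhu, J. Wu, B. Yu, L. Wu, J. Ma, "The anisotropic noise in stochastic gradient descent," *ICML*, 2019.

[9] Y. Cao, Z. Wu, K. Yuan, A. H. Sayed, "On the trade-off between flatness and optimization in distributed learning," *IEEE Trans. Pattern Anal. Mach. Intell.*, 47(10), 2025.

[10] Y. Cao, K. Yuan, A. H. Sayed, "On the escaping efficiency of distributed adversarial training algorithms," arXiv:2509.11337.

[11] L. Versini, P. Mangold, A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021.

[12] S. Chen, A. Garcia, S. Shahrampour, "On distributed non-convex optimization: Projected subgradient method for weakly convex problems in networks," arXiv:2004.13233.

[13] H. Wu, C. Yin, Y. Dai, L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992.

[14] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

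[15] J. Xiao, Y. Fan, R. Sun, J. Wang, Z.-Q. Luo, "Stability analysis and generalization bounds of adversarial training," *NeurIPS*, 2022.

[16] O. Devolder, F. Glineur, Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, 146, 2014.

[17] O. Shamir, T. Zhang, "Stochastic gradient descent for non-smooth optimization," *ICML*, 2013.

[18] C. Lemaréchal, F. Oustry, C. Sagastizábal, "The U-Lagrangian of a convex function," *Trans. Amer. Math. Soc.*, 352, 2000.

[19] D. Davis, D. Drusvyatskiy, L. Jiang, "Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization," arXiv:2108.11832.

[20] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, 14, 1982.

[21] G. Beretta, T. Cesari, R. Colomboni, A. Paudice, "Sharp last-iterate bounds for the stochastic subgradient method," arXiv:2611.27922.

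[22] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 22, 1994.

## Appendix A. Proof for Lemma 1

For one sample, two gradients $\nabla_wQ_k$ taken at $w$ and $v$, with any allowed perturbations, differ by at most $L\|w-v\|+2L\bar\epsilon$. This bound passes to convex combinations and to averages over samples. It gives $b\le2L\bar\epsilon$, and (7) and (8) with $\kappa=2L\bar\epsilon$.

The vector $G_k(w)$ is within distance $b$ of $\partial J_k(w)$. So (9) follows from (2) and $b\|v-w\|\le\frac L2\|v-w\|^2+b^2/(2L)$.

In the smooth case, the left sides of (7) and (8) are at most $\beta\|w\|+2b$ on $\mathcal B$. Outside $\mathcal B$, they are at most $L\|w\|+2L\bar\epsilon\le(L+2L\bar\epsilon/R)\|w\|$. ∎

## Appendix B. Proof for Lemma 2

By (7), every sampled gradient at $w$ has norm at most $C(1+\|w\|)$. Hence
$$1+|W_{n+1}|\le(1+C\mu)(1+|W_n|).$$
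The iterates and sampled gradients are therefore bounded for $n\le T/\mu$. The other two sure bounds follow from (3), since $A$ contracts stacks of mean zero by $\lambda$.

For Euclidean martingale differences and $q\ge2$, the Burkholder inequality gives $[\sum_jX_j]_q^2\le C_q\sum_j[X_j]_q^2$ (see [22]). Applied within a batch, it yields $[s_{n+1}]_{16}\le C/\sqrt B$.

Let $\upsilon=\iota+C\mu$ be the sure bound on $|W_n^\perp|$, with $\upsilon=0$ for the centralized method. Inequality (9) with $v=0$, together with (10), gives $a_{k,n}^{\sf T}w_{k,n}\ge-\ell\|w_{k,n}\|^2-\eta$. By (8), $|a_n|\le\ell\|c_n\|+\ell\upsilon+\kappa$. Thus
$$-c_n^{\sf T}\bar a_n\le\ell|W_n|^2+\eta+\upsilon|a_n|\le C(\|c_n\|^2+\eta+\upsilon\omega).$$
Substituting in (5),
$$\|c_{n+1}\|^2\le\|c_n\|^2+C\mu(\|c_n\|^2+\eta+\upsilon\omega+\mu\omega^2)+2\mu^2|s_{n+1}|^2-2\mu c_n^{\sf T}\bar s_{n+1}.$$
Sum over time and take $L^8$ norms. With $Y_n=[c_n]_{16}^2$,
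$$Y_n\le C(\Delta_B+\upsilon\omega)+C\mu\sum_{j<n}Y_j+C\mu\Big(\frac1B\sum_{j<n}Y_j\Big)^{1/2}.$$
The last term is at most $C\mu/B+C\mu\sum_{j<n}Y_j$. Gronwall's inequality gives $Y_n\le C(\Delta_B+\upsilon\omega)$, and the bound on $W_n$ follows. Then (8) bounds $a_n$, and iterating (5) bounds $r_n$. ∎

## Appendix C. Proof for Lemma 3

Put $\tilde c_n=c_n-z_n$ and $V_n=G(W_n)-p_n$. Add (9) and (2), applied in opposite directions between $w_{k,n}$ and $z_n+\mu u_{k,n}$. This gives
$$V_{k,n}^{\sf T}(\tilde c_n+r_{k,n})\ge-\ell\|\tilde c_n+r_{k,n}\|^2-\eta.$$
Averaging over $k$ and using $\bar r_n=0$,
$$-\bar V_n^{\sf T}\tilde c_n\le\ell\|\tilde c_n\|^2+\ell|r_n|^2+\eta+|V_n||r_n|.$$
By (8) and Lemma 2, $[V_n]_2\le C\omega+\ell[\tilde c_n]_2$. By (7), the martingale difference $\bar s_{n+1}-\bar s^\star_{n+1}$ has $L^2$ norm at most $C\omega/\sqrt B$.

Now subtract (6) from (5) and expand the square. Since $\varrho^2+\omega\varrho+\mu\omega^2\le C\Delta$,
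$$\mathbb E\|\tilde c_{n+1}\|^2\le(1+C\mu)\mathbb E\|\tilde c_n\|^2+C\mu\Delta.$$
Finally, $\|\tilde c_0\|^2\le\iota^2\le\Delta$, and iteration proves the claim. ∎

## Appendix D. Proof for Lemma 4

Let $\tilde r_n=W_n^\perp-\mu u$. It has mean zero, and
$$[\tilde r_n]_2\le C\varrho+\mu|u|\lambda^n\le C\omega.\tag{20}$$
Apply (9) with $w=w_{k,n}$ and $v=z+\mu u_k$, and average over $k$:
$$\bar a_n^{\sf T}(c_n-z)\ge\frac1K\sum_kF_k(w_{k,n})-\Phi(z)-\tfrac\ell2\|c_n-z\|^2-\tfrac\ell2|\tilde r_n|^2-|a_n||\tilde r_n|-\eta.$$
By (10), the first term on the right differs from $\Phi(c_n)$ by at most $(\kappa+\ell|W_n|+\ell|\tilde r_n|)|\tilde r_n|$. By (20) and Lemma 2, $\eta$ and all terms involving $\tilde r_n$ have mean at most $CE_n$. Also $\mu^2\mathbb E\|\bar a_n+\bar s_{n+1}\|^2\le C\mu\Delta_B$. Expanding $\|c_{n+1}-z\|^2$ gives (12).

Let $q=(1+\ell\mu)^{-1}$, so that $1/C\le q^{j+1}\le1$ for $j\le n$. For $i\le t\le n$, put
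$$Z_t=\sum_{j=t}^nq^{j+1},\qquad S_t=\frac1{Z_t}\sum_{j=t}^nq^{j+1}\mathbb E\Phi(c_j).$$
Multiply (12) at time $j$ by $q^{j+1}$ and sum. For bounded $\mathcal F_t$-measurable $z$, this gives
$$S_t\le\mathbb E\Phi(z)+\frac{\mathbb E\|c_t-z\|^2}{2\mu Z_t}+CE_i.\tag{21}$$
With $z=c_t$ we obtain, for $t<n$,
$$S_{t+1}-S_t=\frac{q^{t+1}}{Z_{t+1}}\big(S_t-\mathbb E\Phi(c_t)\big)\le\frac{CE_i}{n-t}.$$
Sum over $i\le t<n$, note that $S_n=\mathbb E\Phi(c_n)$, and bound $S_i$ by (21). This proves (13). ∎

## Appendix E. Proof for Theorem 1

By Lemmas 2 and 3, $[w_{k,n}-z_n-\mu u_{k,n}]_2\le C\sqrt\Delta\le C\omega$. The second inequality in (10) and Cauchy–Schwarz give (14).

Outside $\mathcal B$, (10) gives $J(w)\ge-\frac\ell2\|w\|^2$. Hence $J(w)\ge\frac\nu2\|w\|^2-C\|w\|^4$ everywhere. By Lemma 2,
$$\mathbb E|W_n|^4\le C(\Delta_B+\mu\omega)^2\le C\Delta_B,$$
$$\mathbb E|W_n|^2\ge\mathbb E|\mu u_n+r_n|^2\ge\mu^2|u_n|^2-C\mu\varrho.$$
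Since $\mu\varrho\le\Delta$, this proves (15).

For the centralized method, $\Phi=J$, $E_j=\Delta_B$ and $\mathbb E\|c_n\|^2\le C\Delta_B$. The inequality $J(w)\le\kappa\|w\|+\ell\|w\|^2$ gives the first bound in (16), and also $J(c_0)\le C\Delta$. The logarithmic bound is (13) with $i=0$ and $z=c_0$.

The same choice in (21) gives $S_0\le C\Delta_B$. By (15) with $\nu=0$, the numbers $\mathrm{ER}_{j,cen}+C\Delta_B$ are nonnegative. The weights in $S_0$ lie in $[1/C,1]$, so the bound passes to the unweighted average. ∎

## Appendix F. Proof for Theorem 2

Use the second triple of Lemma 1, so that $\omega$ is comparable to $\mu+\sqrt{\mu/B}+b+\iota$. Put $\vartheta=\mu\omega+b+\iota$. Then
$$\mu^2+\omega^4\le C\vartheta,\qquad\vartheta\le C\omega,\qquad\omega\vartheta\le C\mathcal R.$$
We write $X=O_q(t)$ when $[X]_q\le Ct$.

Run the centralized iterate $v_n$ and a decentralized method on the same draws. By Lemma 2, the event $\mathcal N_n$ that $v_n$ or some $w_{k,n}$ lies outside $\mathcal B$ has probability at most $C\omega^{16}$. The iterates are bounded, so each local expansion below holds everywhere with an added error of at most $C\mathbf 1_{\mathcal N_n}$. This error is $O_4(\omega^4)$ and has mean $O(\omega\vartheta)$. We include it in the remainders.

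*Step 1: the centralized method.* Taylor's formula and (7) give
$$v_{n+1}=(I-\mu\bar H)v_n-\mu\bar s^\star_{n+1}+\mu\,O_2(\omega^2+b)+\mu X_{n+1},$$
where $X_{n+1}=O_2(\omega/\sqrt B)$ are martingale differences. By orthogonality, their accumulated contribution is $O_2(\omega\sqrt{\mu/B})$. Thus
$$v_n=v_n'+O_2(\omega^2+b+\iota),\qquad v_n'=-\mu\sum_{j=1}^n(I-\mu\bar H)^{n-j}\bar s_j^\star.\tag{22}$$
It follows that $\mathrm{ER}_{n,cen}=\frac12\mathbb E\|v_n'\|_{\bar H}^2+O(\omega^3+\omega(b+\iota))$. Summing a geometric series,
$$\tfrac12\mathbb E\|v_n'\|_{\bar H}^2=\frac\mu{2B}\mathrm{Tr}\big((2I-\mu\bar H)^{-1}(I-(I-\mu\bar H)^{2n})\bar R_s\big)=\frac\mu Be(n)+O(\mu^2/B).$$
This proves (17).

*Step 2: the difference of the iterates.* Put $t_{k,n}=w_{k,n}-v_n$, so that $\bar t_0=0$ and $t_n^\perp=W_n^\perp$. Sampled gradients at $w_{k,n}$ and $v_n$ differ by at most $\beta\|t_{k,n}\|+2b+C\mathbf 1_{\mathcal N_n}$. Hence
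$$[\bar t_{n+1}]_4\le(1+C\mu)[\bar t_n]_4+C\mu(\mu+\vartheta),$$
and so $t_n=O_4(\mu+\vartheta)$. Since the Hessians are Lipschitz,
$$G_k(w_{k,n})-G_k(v_n)=H_kt_{k,n}+O_2\big(b+\omega(\mu+\vartheta)+\omega^4\big)=H_kt_{k,n}+O_2(\vartheta).$$
The differences of the two noises are martingale differences of size $O_2((\mu+\vartheta)/\sqrt B)$. After multiplication by $\mu$ they accumulate to $O_2(\vartheta)$. Therefore
$$\bar t_n=-\mu\sum_{j<n}(I-\mu\bar H)^{n-1-j}\frac1K\sum_kH_k(\mu u_{k,j}+r_{k,j})+O_2(\vartheta).\tag{23}$$

By (5), $r_j=r_j^s+O_2(\vartheta)$, where
$$r_j^s=-\mu\sum_{i<j}A^{j-1-i}A_2s_{i+1}^\perp.$$
After exchanging sums, the contribution of $r^s$ to (23) is $\mu^2\sum_{i<n}M_is_{i+1}$, with bounded deterministic linear maps $M_i$. By orthogonality, it is $O_2(\mu\sqrt{\mu/B})=O_2(\vartheta)$. Replacing $u_j$ by $u_n$ in (23) costs $O(\mu^2)$, by (4). Thus
$$\bar t_n=\mu m_n+O_2(\vartheta),\qquad t_n^\perp=\mu u_n+r_n^s+O_2(\vartheta).\tag{24}$$

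*Step 3: the difference of the risks.* Off $\mathcal N_n$, and omitting the time index,
$$J(w_k)-J(v)=\nabla J(v)^{\sf T}t_k+\tfrac12\|t_k\|_{\bar H}^2+O\big(\|t_k\|^2(\|w_k\|+\|v\|)\big),$$
and $\nabla J(v)=\bar Hv+O(\|v\|^2)$. Hölder's inequality gives
$$\mathrm{ER}_n-\mathrm{ER}_{n,cen}=\mathbb E\,v_n^{\sf T}\bar H\bar t_n+\tfrac12\mathbb E\|\bar t_n\|_{\bar H}^2+\frac1{2K}\sum_k\mathbb E\|t_{k,n}^\perp\|_{\bar H}^2+O(\omega\vartheta).$$
We evaluate the three terms using (24).

- The first is $\mu(\mathbb Ev_n)^{\sf T}\bar Hm_n+O(\omega\vartheta)$. This is $O(\omega\vartheta)$, because $v_n'$ in (22) has mean zero.
- The second is $\mu^2h(n)+O(\omega\vartheta)$.
- The third is $\mu^2f(n)+O(\mathcal R)$, because $\mathbb Er_n^s=0$ and $\mathbb E|r_n^s|^2\le C\mu^2/B$.

This proves the expansion in (18).

*Step 4: the ordering.* Since $\bar u_n=0$, Cauchy–Schwarz gives
$$\|m_n\|_{\bar H}\le\Big\|\frac1K\sum_k(\bar H^{-1/2}H_k\bar H^{-1/2}-I)\bar H^{1/2}u_{k,n}\Big\|\le\rho\sqrt{2f(n)}.$$
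So $h\le\rho^2f$. For $n\ge1$, (4) gives $\frac\nu8(1-\lambda)^2|Ad|^2\le f_{dif}\le\lambda^2f_{con}$. Consequently,
$$(f+h)_{con}-(f+h)_{dif}\ge\big(1-\lambda^2(1+\rho^2)\big)f_{con}.$$
Both gaps in (1) therefore have a main term bounded below by a positive multiple of $\mu^2$. This dominates the remainder when $c$ is small. ∎

## Appendix G. Proof for Theorem 3

We decrease $\mu_1$ and increase $n_1$ as needed. Then $\Delta_B\le C\mu\theta$ and $\omega^2\le C\theta$, and Lemma 2 gives $[W_n]_{16}^2\le C\mu$.

*Step 1: part (a).* Choose $\zeta$ with $\phi(\zeta)\le\inf\phi+\theta$. Directional differentiability gives $\Phi(\mu\zeta)=\mu\phi(\zeta)+o(\mu)$. By (10),
$$\Phi(c)\ge\mu\phi(c/\mu)-\tfrac\ell2(\|c\|^2+\mu^2|u|^2).\tag{25}$$
Put $D_n=\mathbb E\|c_n-\mu\zeta\|^2$. For small $\mu$, these two facts give $\mathbb E\Phi(c_n)-\Phi(\mu\zeta)\ge-\ell D_n-C\mu\theta$. By (12),
$$D_{n+1}\le(1+C\mu)D_n+C\mu^2(\theta+\lambda^n).$$
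Since $D_0=\mu^2\|\zeta\|^2$, it follows for small $\mu$ that
$$\mathbb E|W_n|^2\le C\mu\theta\quad\text{for all }n\le T/\mu.\tag{26}$$
The function $\sigma$ is $\kappa$-Lipschitz. For $n\ge n_1$, (20) therefore gives
$$\Big|\frac1K\sum_k\mathbb E\sigma(w_{k,n})-\mu\,\mathbb E\psi(c_n/\mu)\Big|\le C\mu\theta.\tag{27}$$
Combining (10), (26) and (27) proves the lower bound in (a).

For the comparison, $\zeta+u_k^{dif}=\sum_lA_{kl}(\zeta+u_l^{con})$. Convexity of $\sigma$ and double stochasticity of $A$ give $0\le\psi_{dif}\le\psi_{con}$. Also $\psi_{cen}(0)=0$.

*Step 2: consequences of Assumption 4.* Since $0\le\sigma_k\le K\sigma$, each $\sigma_k$ vanishes on $\ker\Pi$, and hence $\sigma_k(v)=\sigma_k(\Pi v)$. The differences $F_k-\sigma_k$ average to $J-\sigma$ and are bounded below by (10). Therefore
$$|F_k(w)-\sigma_k(w)|\le C\|w\|^2\quad\text{near }0.\tag{28}$$
Inequality (28) holds everywhere after adding $C_*\|w\|^4$, where $C_*$ depends on the problem. At the iterates this extra term has mean at most $CC_*\mu^2$, which is below $\mu\theta$ for small $\mu$. Together with (26) and (27), this proves the second estimate in (b).

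*Step 3: confinement in the nonsmooth directions.* Put $P_n=\|\Pi c_n\|$, and note that $\gamma\le\kappa$. We claim that
$$\mathbb EP_n^2\le C\mu^2\gamma^{-4}\quad\text{for all }n\le T/\mu.\tag{29}$$
Let $\tau$ be the first time at which $\|c_n\|>r_0$, where $r_0>0$ is small and independent of $\mu$. On $\{n<\tau\}$, apply (9) with $w=w_{k,n}$ and $v=w_{k,n}-\Pi c_n$. Using (28) and $|W_n^\perp|\le C\mu$, we get
$$\bar a_n^{\sf T}\Pi c_n\ge\sigma(c_n)-C(\|c_n\|^2+\mu)\ge\gamma P_n-C(\|c_n\|^2+\mu).$$
Also $\mathbb E[P_{n+1}^2\mid\mathcal F_n]\le P_n^2-2\mu\bar a_n^{\sf T}\Pi c_n+C\mu^2$. When $P_n>0$, concavity of the square root gives
$$\mathbb E[P_{n+1}\mid\mathcal F_n]\le P_n-\mu\gamma+C_1\mu(\|c_n\|^2+\mu)/P_n.$$

Define
$$X_n=\frac1\mu\Big(P_n-\frac{2C_1}\gamma(\|c_n\|^2+\mu)\Big).$$
Before time $\tau$, one step changes the second part of $X_n$ by at most $C(r_0+\mu)/\gamma$. This is at most $\gamma/4$ for small $r_0$ and $\mu$. Hence, on $\{n<\tau\}$, we have $|X_{n+1}-X_n|\le C$, and
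$$\mathbb E[X_{n+1}-X_n\mid\mathcal F_n]\le-\gamma/4\quad\text{whenever }X_n\ge0.$$

Take $t=c\gamma$ with $c$ small, and use $e^x\le1+x+x^2$ for $|x|\le1$. Treating the cases $X_n\ge0$ and $X_n<0$ separately, we obtain, for some $c'>0$,
$$\mathbb E\big[e^{tX_{n+1}}\mathbf 1_{n+1\le\tau}\big]\le(1-c'\gamma^2)\,\mathbb E\big[e^{tX_n}\mathbf 1_{n\le\tau}\big]+C.$$
Since $X_0<0$, these expectations are at most $C\gamma^{-2}$. Thus $\mathbb E[(X_n^+)^2\mathbf 1_{n\le\tau}]\le C\gamma^{-4}$. Together with $\mathbb E\|c_n\|^4\le C\mu^2$, this bounds the contribution of $\{n\le\tau\}$ to (29).

Finally, Markov's inequality and a union bound give $\mathbb P(\tau\le T/\mu)\le Cr_0^{-16}\mu^7$. Since $P_n\le C$, (29) follows.

*Step 4: the first estimate in (b).* We have $\phi(\zeta)=\phi(\Pi\zeta)\ge\gamma\|\Pi\zeta\|-\kappa|u|$ and $\phi(0)\le\kappa|u|$. So $\phi$ has a minimizer $\zeta^\circ$ with $\|\zeta^\circ\|\le C/\gamma$. Apply (13) with
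$$i=n-\lceil\gamma^{-6}\rceil,\qquad z=c_i-\Pi c_i+\mu\zeta^\circ.$$
Its three terms are bounded as follows.

- By (26) and the global form of (28), $\mathbb E\Phi(z)\le\mu\min\phi+C\mu\theta$.
- By (29), the distance term is at most $C\mu\gamma^2\le C\mu\theta$.
- For large $n_1$ we have $E_i\le C\mu\theta$, and the logarithm is at most $C\log(2+1/\gamma)$.

Thus $\mathbb E\Phi(c_n)\le\mu\min\phi+C\mu\theta'$. Now (25) and (26) give the first estimate in (b). For the centralized method, $\phi=\psi=\sigma$ and $\min\phi=0$, which gives the last claim of (b).

*Step 5: parts (c) and (d).* In case (c), $(1-\rho_1)\psi\le\phi$ and $\min\phi\le(1+\rho_1)\Gamma$. The claim follows from (a) and (b).

In case (d), linear independence provides a $\zeta$ such that each $\zeta+u_k$ is orthogonal to $\mathrm{span}(\partial J_k(0)-d_k)$. Hence $\min\phi=0$. For every $\zeta$, sublinearity gives
$$|\sigma_l(\zeta+u_k)-\sigma_l(u_k-u_l)|\le\max\{\sigma_l(\zeta+u_l),\,\sigma_l(-\zeta-u_l)\}\le\alpha\,\sigma_l(\zeta+u_l).$$
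Averaging over $k$ and $l$ yields $|\psi-\Lambda|\le\alpha\phi$, and (b) completes the proof. ∎
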